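# Lower bounds for approximate Prony methods with rectangular Hankel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximate Prony method of Potts and Tasche computes the frequencies of a real exponential sum from the singular values and right singular vectors of a Hankel matrix with $L+1$ columns, formed from $2N+1$ noisy samples. We determine the order of the smallest worst-case error that any method can reach from this information. The sums have a fixed number $2M+1$ of uniformly separated frequencies, one of them $0$, and coefficients whose moduli are bounded above and below. Further, $N$ is large and $4M+2\le L\le N$.

For noise bounded by a small $\varepsilon$, the optimal error has order $\varepsilon/N$ if $L/(\varepsilon^2N)$ is large, and order $\varepsilon^2/L$ if this ratio is small. For white Gaussian noise of standard deviation $\sigma\le1$ and $L\log(2L)\le cN$, it has order $\sigma/(N\sqrt L)$ if $L^3/(\sigma^4N)$ is large, and order $\sigma^2/\sqrt{NL^3}$ if this ratio is small. We also determine how many candidate frequencies the subsequent least squares step needs. For fixed $L$ and fixed noise level, every such method with a bounded number of candidates has, as $N\to\infty$, a worst-case fitting error as large as an entire component of the signal.

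*Key words:* Exponential sum, approximate Prony method, ESPRIT, rectangular Hankel matrix, Gram matrix, minimax lower bound.

*AMS Subject Classifications:* 94A12, 62C20, 62M15, 65T40.

## 1. Introduction

Fix $M\in\mathbb N$, $0<q\le\pi/(2M+1)$ and $A\ge1$. Let $\mathcal F$ be the set of real exponential sums

$$f(t)=\sum_{j=-M}^M\rho_j\,e^{i\omega_jt},\qquad \omega_{-j}=-\omega_j,\quad \rho_{-j}=\bar\rho_j,\quad A^{-1}\le|\rho_j|\le A,$$

with $\omega_{j+1}-\omega_j\ge q$ for $j=0,\dots,M$, where $\omega_{M+1}:=2\pi-\omega_M$. The data are $x_t=f(t)+e_t$ $(t=0,\dots,2N)$ with real errors $e_t$. In the *bounded case* we assume $|e_t|\le\varepsilon$. In the *Gaussian case* the $e_t$ are independent with law $\mathcal N(0,\sigma^2)$. Always $0<\varepsilon,\sigma\le1$. For $1\le L\le N$ put

$$m:=2N-L+1,\qquad \mathbf H:=(x_{t+k})_{t,k=0}^{m-1,\,L},\qquad \mathbf G:=\frac1m\mathbf H^{T}\mathbf H .$$

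The approximate Prony method (APM) of D. Potts and M. Tasche [1], which builds on [2], has two parts. The first finds candidate frequencies from the singular values and right singular vectors of $\mathbf H$, that is, from $\mathbf G$. The second fits coefficients to all data by least squares. In [1], $L$ may be any upper bound for $2M+1$ not exceeding $N$, and $N$ is regarded as a regularization parameter. But the coefficient bound of [1, Theorem 5.2] multiplies the frequency error by a factor that grows with $N$. This leads us to ask how accurate the first part can be made when $L$ is much smaller than $N$.

A *Gram estimator* is a measurable function of $\mathbf G$. Examples are the first parts of Algorithms 4.7 and 4.8 of [1], and ESPRIT [3] or MUSIC applied to the right singular vectors, with any ties resolved from $\mathbf G$. Let $\Delta$ be the infimum of all $r$ for which some Gram estimator satisfies $\max_j|\hat\omega_j-\omega_j|\le r$ for every $f\in\mathcal F$. This is required for all admissible errors in the bounded case, and with probability at least $2/3$ in the Gaussian case. The answer depends on two numbers:

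| | bounded case | Gaussian case |
|---|---|---|
| $u$ | $\varepsilon$ | $\sigma/\sqrt L$ |
| $\kappa$ | $\varepsilon^2N/L$ | $\sigma^2\sqrt{N/L^3}$ |

Suppose that $N$ is large, $L\ge4M+2$, and that $\varepsilon$, respectively $L\log(2L)/N$, is small. We prove in Theorem 6.1 that

$$\Delta\asymp\frac uN\quad\text{if }\kappa\le c_0,\qquad\qquad \Delta\asymp\frac\kappa N\quad\text{if }\kappa\ge C_0. \tag{1.1}$$

Thus the optimal error jumps by a factor of order $1/u$ while $\kappa$ changes by a constant factor. Theorem 6.2 shows that $\kappa$ also governs how many candidates the second part needs. Unless stated otherwise, constants, including those in $\lesssim$, $\asymp$, $O(\cdot)$ and in the phrase "$N$ large", depend only on $M,q,A$.

Optimal error orders are known for square matrices. For bounded noise the order is $\varepsilon/N$ [4], see also [5] for ESPRIT. For Gaussian noise of fixed variance it is $N^{-3/2}$, and subspace methods attain it up to logarithms [4, 6].

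For rectangular matrices, the two Gaussian terms in (1.1) have counterparts in the analysis of particular algorithms. First order perturbation theory gives a variance of order $\sigma^2/(N^2L)$ [7], although this term need not dominate [8]. For fixed $L$ and $N\to\infty$, variances proportional to $\sigma^4/N$ were found in [9, 10]. The closest lower bounds that we know concern the asymptotic variance of smooth consistent functions of a fixed number of sample moments [11]. The bounds below hold for all Gram estimators, at finite $N$, and uniformly in $L$ and the noise level. To our knowledge, these lower bounds, the jump in (1.1), and the consequence for the second part are new.

Section 2 collects notation. In Section 3 we construct many noisy exponential sums with exactly the same Gram matrix. Section 4 gives a statistical analogue for Gaussian noise. Section 5 presents a matching estimator. The main theorems and examples follow in Section 6.

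## 2. The Gram matrix

We identify functions with their sample vectors on $\{0,\dots,2N\}$, and $\|\cdot\|$ is the Euclidean norm. The entries $G_{k,l}=m^{-1}\sum_{t=0}^{m-1}x_{t+k}x_{t+l}$ satisfy the displacement identity (cf. [12])

$$m\,(G_{k+1,l+1}-G_{k,l})=x_{m+k}x_{m+l}-x_kx_l\qquad(k,l=0,\dots,L-1). \tag{2.1}$$

Hence $\mathbf G$ is determined by its first row together with the first $L$ and the last $L$ samples.

If $I\subset\{0,\dots,2N\}$ is an interval and $\operatorname{dist}(\omega,2\pi\mathbb Z)\ge q/2$, the geometric sum formula gives

$$\Big|\sum_{t\in I}e^{i\omega t}\Big|\lesssim1,\qquad \Big|\frac{d}{d\omega}\sum_{t\in I}e^{i\omega t}\Big|\lesssim m. \tag{2.2}$$

Note that $N<m\le2N$. For $f\in\mathcal F$ and $0\le\delta\le q/4$, let $f_\delta$ arise from $f$ by replacing $\pm\omega_1$ with $\pm(\omega_1+\delta)$. Its frequencies are separated by at least $q/2$. We put

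$$\Lambda:=\frac{2\pi}{m}\mathbb Z,\qquad \delta_\nu:=\frac{2\pi\nu}{m}.$$

Let $f^*$ be the sum with all coefficients $1$ whose positive frequencies are the numbers $2\pi j/(2M+1)$ $(j=1,\dots,M)$, rounded to $\Lambda$. For large $N$ its separation distance is at least $3q/2$, so that $f^*_\delta\in\mathcal F$ for $0\le\delta\le q/4$.

## 3. Different exponential sums with the same Gram matrix

For $m$-periodic data, $\mathbf G$ depends only on the trigonometric moments of order at most $L$ of the power spectrum. We use the noise to cancel the effect of a frequency shift on these moments. The tool is the classical sampling theorem with oversampling.

**Lemma 3.1** *Let $0<h\le\pi/(2L)$ and $|s|\le1/2$. There are real numbers $w_n(s)$ with $|w_n(s)|\le C_1|s|(1+|n|)^{-4}$, where $C_1$ is absolute, such that*

$$p(\omega+sh)-p(\omega)=\sum_{n\in\mathbb Z}w_n(s)\,p(\omega+nh)$$

*for all $\omega\in\mathbb R$ and all trigonometric polynomials $p$ of degree at most $L$.*

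*Proof.* Let $\operatorname{sinc}y:=\sin(\pi y)/(\pi y)$. The function $y\mapsto p(\omega+hy)\operatorname{sinc}^3((s-y)/6)$ is square integrable and of exponential type at most $Lh+\pi/2\le\pi$. Its sampling series at $y=s$ reads

$$p(\omega+sh)=\sum_n\psi(s-n)\,p(\omega+nh),\qquad \psi(y):=\operatorname{sinc}(y)\operatorname{sinc}^3(y/6).$$

Put $w_n(s):=\psi(s-n)-\psi(-n)$. The claim follows, since $\psi(0)=1$, $\psi$ vanishes at the other integers, and $|\psi'(y)|\lesssim(1+|y|)^{-4}$. ■

**Theorem 3.2** *There is an absolute constant $c_1>0$ with the following property. Let $f\in\mathcal F$ have its frequencies in $\Lambda$, let $\varepsilon\le|\rho_1|$, and let $J\in\mathbb N$ satisfy*

$$J\le c_1\frac{\varepsilon^2m}{|\rho_1|^2L},\qquad \delta_J\le\frac q4 .$$

*Then there are real vectors $x^{(0)},\dots,x^{(J)}$ with $\|x^{(\nu)}-f_{\delta_\nu}\|_\infty\le\varepsilon$ which all have the same Gram matrix.*

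*Proof.* 1. Take $c_1\le1/16$. Then $m\ge16L$, and $h:=(2\pi/m)\lfloor m/(4L)\rfloor\in\Lambda$ lies in $[\pi/(4L),\pi/(2L)]$. Hence

$$\delta_\nu/h\le s:=8JL/m\le8c_1\varepsilon^2/|\rho_1|^2\le1/2\qquad(0\le\nu\le J).$$

Fix $\nu$ and define

$$\beta_n:=C_1|\rho_1|^2s\,(1+|n|)^{-4},\qquad \mu_n:=\beta_n-|\rho_1|^2w_n(\delta_\nu/h)\in[0,2\beta_n].$$

Let $\mu$ be the symmetric measure on $\Lambda/2\pi\mathbb Z$ obtained by placing the mass $\mu_n$ at each of the points $\pm(\omega_1+nh)$. Masses at coinciding points are added.

2. Write $f_{\delta_\nu}(t)=\sum_\alpha a(\alpha)e^{i\alpha t}$, where $\alpha$ runs over $\Lambda/2\pi\mathbb Z$. With $\operatorname{sgn}z:=z/|z|$ and $\operatorname{sgn}0:=1$, put

$$b(\alpha):=\sqrt{|a(\alpha)|^2+\mu(\alpha)}\;\operatorname{sgn}a(\alpha),\qquad x^{(\nu)}_t:=\sum_\alpha b(\alpha)e^{i\alpha t}.$$

This vector is real, because $b(-\alpha)=\overline{b(\alpha)}$. If $c_1$ is small enough, then

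$$\|x^{(\nu)}-f_{\delta_\nu}\|_\infty\le\sum_\alpha\sqrt{\mu(\alpha)}\le2\sum_n\sqrt{2\beta_n}\le24\sqrt{C_1c_1}\,\varepsilon\le\varepsilon .$$

3. Let $p(\alpha):=\cos((k-l)\alpha)$. Discrete orthogonality and Lemma 3.1 give

$$\begin{aligned}G_{k,l}=\sum_\alpha|b(\alpha)|^2p(\alpha)&=\sum_{j\ne\pm1}|\rho_j|^2p(\omega_j)+2|\rho_1|^2p(\omega_1+\delta_\nu)+2\sum_n\mu_n\,p(\omega_1+nh)\\&=\sum_{j=-M}^M|\rho_j|^2p(\omega_j)+2\sum_n\beta_n\,p(\omega_1+nh).\end{aligned}$$

The last expression does not depend on $\nu$. ■

## 4. The Gram matrix under Gaussian noise

Now the noise cannot be chosen. Instead we couple two data vectors by a reflection that fixes the first and last $L$ samples and changes the first row of $\mathbf G$ only slightly. Then we show that the fluctuations of this row hide the change.

In this section $N\ge12L$, and $d_{TV}$ denotes the total variation distance between laws. Put

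$$I:=\{L,\dots,m-1\},\qquad I':=\{2L,\dots,m-L-1\},\qquad \eta:=\frac LN+L\,e^{-N/(336L)}.$$

Write $r(x):=(r_k(x))_{k=0}^L$, where $r_k(x):=mG_{0,k}=\frac12\langle\mathbf S_kx,x\rangle$ with symmetric matrices $\mathbf S_k$ of spectral norm at most $2$. With vectors extended by zero, we have

$$(\mathbf S_kx)_t=x_{t+k}+x_{t-k} \tag{4.1}$$

for $t\in I$. If $x$ is supported on $I$, then (4.1) holds for all $t=0,\dots,2N$.

Let $V$ be a subspace of codimension at most $2M+3$ in the space of real vectors supported on $I'$. Let $\mathbf P$ be the orthogonal projector onto $V$, and define

$$\mathbf Y(w):=(\mathbf P\mathbf S_0w,\dots,\mathbf P\mathbf S_Lw).$$

This matrix is linear in $w$, and its Frobenius norm satisfies

$$\|\mathbf Y(w)\|_F\le2\sqrt{L+1}\,\|w\|. \tag{4.2}$$

**Lemma 4.1** *The smallest singular value $s(e)$ of $\mathbf Y(e)$ satisfies $\mathbb P\big(s(e)<\sigma\sqrt m/5\big)\lesssim\eta$.*

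*Proof.* 1. Let $\mathbf Z:=(e_{t+k})_{t\in I',\,|k|\le L}$. By (4.1), $\mathbf Y(e)a=\mathbf P\mathbf Z\tilde a$, where $\tilde a_0:=2a_0$ and $\tilde a_{\pm k}:=a_k$ for $k\ge1$. Note that $\|a\|\le\|\tilde a\|\le2\|a\|$. Further,

$$\mathbf Z^T\mathbf P\mathbf Z=\mathbf Z^T\mathbf Z-\sum_n(\mathbf Z^Tv_n)(\mathbf Z^Tv_n)^T$$

with at most $2M+3$ fixed unit vectors $v_n$. The trace of the last sum has mean at most $(2M+3)(2L+1)\sigma^2$. It therefore exceeds $m\sigma^2/24$ with probability $O(L/N)$.

2. Select $B\ge m/(6L)$ blocks $\mathbf Z_n$ of $L$ consecutive rows of $\mathbf Z$, with first rows $3L$ apart. The matrices $\mathbf X_n:=\mathbf Z_n^T\mathbf Z_n/(L\sigma^2)$ are independent and positive semidefinite with mean $\mathbf I$.

Each entry of $L\sigma^2\mathbf X_na$ is a quadratic form in $e$ whose coefficient matrix, before symmetrization, has squared Frobenius norm $L\|a\|^2$. Thus each of the $2L+1$ entries of $\mathbf X_na$ has variance at most $2\|a\|^2/L$, and $\mathbb E\mathbf X_n^2\preceq7\mathbf I$. For $\vartheta>0$ it follows that

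$$\mathbb E\,e^{-\vartheta\mathbf X_n}\preceq(1-\vartheta+7\vartheta^2/2)\,\mathbf I .$$

For independent symmetric random matrices, Tropp's bound [13, Theorem 3.6] states that

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_n\mathbf X_n\Big)\le\tau\Big)\le e^{\vartheta\tau}\operatorname{tr}\exp\Big(\sum_n\log\mathbb E\,e^{-\vartheta\mathbf X_n}\Big).$$

For $\tau=B/2$ and $\vartheta=1/14$, the right-hand side is at most $(2L+1)e^{-B/56}\lesssim\eta$. Outside this event, $\mathbf Z^T\mathbf Z\succeq(m\sigma^2/12)\,\mathbf I$. Outside both exceptional events we obtain $s(e)^2\ge m\sigma^2/24$. ■

The next proof uses Gaussian integration by parts, as in Malliavin calculus. Let $z$ be Gaussian on $V$ with mean $0$ and covariance $\sigma^2\mathbf I$. For a bounded Lipschitz field $F:V\to V$, put $F^*:=\sigma^{-2}\langle F,z\rangle-\operatorname{div}F$. Then

$$\mathbb E\langle F,\nabla\phi\rangle=\mathbb E(F^*\phi),\qquad \mathbb E(F^*)^2\le\sigma^{-2}\,\mathbb E\|F\|^2+\mathbb E\|DF\|_F^2 \tag{4.3}$$

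for bounded smooth $\phi$ with polynomially bounded gradient [14, Section 1.3].

**Lemma 4.2** *Let $x=f+e$ with $\mathbf P\mathbf S_kf=0$ for $k=0,\dots,L$. Let $b\in\mathbb R^{L+1}$ be a measurable function of $y:=e-\mathbf Pe$. Then*

$$d_{TV}\big((y,r(x)),\,(y,r(x)+b)\big)\lesssim\eta+\frac{\mathbb E\|b\|}{\sigma^2\sqrt m}.$$

*Proof.* 1. Condition on $y$. Then $b$ is fixed, and $z:=\mathbf Pe$ is Gaussian on $V$. The gradients of the functions $r_k(x)$ with respect to $z$ are the columns of $\mathbf Y:=\mathbf Y(e)$. Where $s(e)>0$, define

$$a:=(\mathbf Y^T\mathbf Y)^{-1}b,\qquad \xi:=\mathbf Ya\in V .$$

The derivative of $r$ in the direction $\xi$ is $\mathbf Y^T\xi=b$. Put $s_0:=\sigma\sqrt m/10$. Where $s(e)\ge s_0$, we have $\|\xi\|\le\|b\|/s_0$ and $\|a\|\le\|b\|/s_0^2$.

2. For $w\in V$, the symmetry of $\mathbf S_k$ gives $\mathbf Y(w)^T\xi=\mathbf Y(\xi)^Tw$. Differentiating $\mathbf Y^T\mathbf Ya=b$, we find

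$$D\xi[w]=(\mathbf I-\boldsymbol\Pi)\,\mathbf Y(w)a-\mathbf Y(\mathbf Y^T\mathbf Y)^{-1}\mathbf Y(\xi)^Tw,$$

where $\boldsymbol\Pi$ projects orthogonally onto the range of $\mathbf Y$. Each row of $\sum_ka_k\mathbf S_k$ with index in $I'$ has norm at most $2\|a\|$. Thus the map $w\mapsto\mathbf Y(w)a$ has Frobenius norm at most $2\sqrt m\,\|a\|$. With (4.2) we get $\|D\xi\|_F\le4\sqrt m\,\|b\|/s_0^2$ where $s(e)\ge s_0$.

Let $\chi:=\min\{1,\max\{0,s(e)/s_0-1\}\}$. By (4.2), its Lipschitz constant is at most $2\sqrt{L+1}/s_0$. The field $F:=\chi\xi$, extended by zero, is therefore bounded and Lipschitz, with

$$\|F\|\le\|b\|/s_0,\qquad\|DF\|_F\le6\sqrt m\,\|b\|/s_0^2\quad\text{almost everywhere}.$$

By (4.3), $\mathbb E_z|F^*|\lesssim\|b\|/(\sigma^2\sqrt m)$.

3. Let $\phi:\mathbb R^{L+1}\to[0,1]$ be smooth with bounded gradient. By (4.3),

$$\frac d{d\tau}\mathbb E_z\big(\chi\,\phi(r+\tau b)\big)=\mathbb E_z\big\langle F,\nabla_z[\phi(r+\tau b)]\big\rangle=\mathbb E_z\big(F^*\phi(r+\tau b)\big).$$

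Integration over $\tau\in[0,1]$ gives

$$|\mathbb E_z\phi(r+b)-\mathbb E_z\phi(r)|\le\mathbb E_z(1-\chi)+\mathbb E_z|F^*| .$$

Such test functions determine the total variation distance. We average over $y$ and use $\mathbb E(1-\chi)\lesssim\eta$ from Lemma 4.1. ■

**Theorem 4.3** *Let $f\in\mathcal F$, let $N\ge12L$ be large, and let $0<\theta\le1$ and $0<\delta\le q/4$. Assume that*

*(a) $\delta\le\theta u/m$, or*

*(b) $\delta\in\Lambda$ and $\delta\le\theta\kappa/m$.*

*Then, in the Gaussian case, the laws of $\mathbf G$ under $f$ and under $f_\delta$ have total variation distance $O(\sqrt\theta+\eta)$.*

*Proof.* 1. Put $\tau:=\min\{1,m\delta\}$. Let $\zeta:=m\delta$ in case (a) and $\zeta:=L\delta$ in case (b). Inserting the definitions of $u$ and $\kappa$ and using $\sigma\le1$, we obtain in both cases

$$L\delta\le\zeta,\qquad\sqrt L\,\zeta\le\theta\sigma,\qquad\sqrt m\,\delta\le\theta\sigma,\qquad m\delta\tau\le\theta\sigma^2\sqrt{m/L^3}. \tag{4.4}$$

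Write $f_\delta=\psi_\delta+\sum_{j\ne1}\varphi_j$, where $\psi_\delta(t):=2\operatorname{Re}(\rho_1e^{i(\omega_1+\delta)t})$, $\varphi_0:=\rho_0$, and $\varphi_j(t):=2\operatorname{Re}(\rho_je^{i\omega_jt})$ for $2\le j\le M$. Then $\|\psi_\delta-\psi_0\|_\infty\lesssim\tau$. Moreover,

$$|\psi_\delta(t)-\psi_0(t)|\lesssim\zeta\qquad(t<3L\ \text{ or }\ t\ge m-2L), \tag{4.5}$$

where in case (b) we use $e^{i\delta m}=1$.

2. A superscript $I$ means that the entries outside $I$ are set to zero. Let $\mathbf Q$ project orthogonally onto the span of the $\varphi_j^I$ $(j\ne1)$, and put

$$p_\delta:=\psi_\delta^I-\mathbf Q\psi_\delta^I,\qquad\lambda:=\|p_0\|/\|p_\delta\|,\qquad g:=\lambda p_\delta-p_0 .$$

By (2.2), the matrix $(\langle\varphi_j^I,\varphi_l^I\rangle)$ has an inverse of norm $O(1/m)$. Also by (2.2), the quantities $\langle\psi_\delta^I,\varphi_j^I\rangle$ and $\|\psi_\delta^I\|^2-2|\rho_1|^2|I|$ are $O(1)$, and their derivatives with respect to $\delta$ are $O(m)$. Hence

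$$\|\mathbf Q\psi_\delta^I\|_\infty\lesssim\frac1m,\quad\|\mathbf Q(\psi_\delta^I-\psi_0^I)\|_\infty\lesssim\delta,\quad\|p_\delta\|^2\asymp m,\quad\big|\|p_\delta\|^2-\|p_0\|^2\big|\lesssim m\delta .$$

The last bound also holds with $1$ in place of $m\delta$. So $|\lambda-1|\lesssim\tau/m$, and

$$\|g-(\psi_\delta-\psi_0)^I\|_\infty\lesssim\tau/m\le\delta . \tag{4.6}$$

By (4.4)–(4.6),

$$\|f_\delta-f-g\|\lesssim\sqrt L\,\zeta+\sqrt m\,\delta\lesssim\theta\sigma .$$

Shifting the mean of the Gaussian data by a vector $w$ changes their law by at most $\|w\|/\sigma$ in total variation. It therefore suffices to compare the means $f$ and $f+g$, and we may assume $\|g\|\ge\sqrt\theta\,\sigma$.

3. By construction, $\langle g,\varphi_j\rangle=0$ for $j\ne1$, and

$$\langle g,f+g/2\rangle=\tfrac12\langle\lambda p_\delta-p_0,\lambda p_\delta+p_0\rangle=0 .$$

Thus the reflection $\mathbf U:=\mathbf I-2gg^T/\|g\|^2$ maps $f$ to $f+g$. For $x=f+e$, the vector $\mathbf Ux$ has the law of $f+g+e$, and

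$$\mathbf Ux=x+\beta g,\qquad\beta:=1-2\langle g,e\rangle/\|g\|^2,\qquad\mathbb E\beta^2\le5/\theta .$$

The midpoint of $x$ and $\mathbf Ux$ is orthogonal to $g$. It equals $f+g/2+e^\circ$, where $e^\circ$ is the projection of $e$ onto $g^\perp$.

Put $\mathbf T_k:=\mathbf S_k-2\cos(k\omega_1)\mathbf I$. By (4.1), on $I$ the vector $\mathbf T_kf$ is a combination of the $\varphi_j$ with $j\ne1$. Hence $\langle\mathbf T_kg,f\rangle=0$, and

$$b_k:=r_k(\mathbf Ux)-r_k(x)=\beta\,\langle\mathbf S_kg,\,f+g/2+e^\circ\rangle=\beta\,\langle\mathbf T_kg,\,g/2+e^\circ\rangle .$$

4. On $I'$, the formulas (4.1) and (4.6) give

$$\mathbf T_kg=2\big(\cos k(\omega_1+\delta)-\cos k\omega_1\big)\psi_\delta+O(\delta)=O(L\delta).$$

At the remaining $4L$ indices, both $g$ and $\mathbf T_kg$ are $O(\zeta)$ by (4.5) and (4.6). Since $\|g\|_\infty\lesssim\tau$, we conclude from (4.4) that

$$\begin{aligned}|\langle\mathbf T_kg,g\rangle|&\lesssim Lm\delta\tau+L\zeta^2\lesssim\theta\sigma^2\sqrt{m/L},\\ \|\mathbf T_kg\|&\lesssim\sqrt m\,\zeta\le\theta\sigma\sqrt{m/L}.\end{aligned}$$

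As $\beta$ and $e^\circ$ are independent, summation over $k$ yields $\mathbb E\|b\|^2\lesssim\theta\sigma^4m$.

5. Let $V$ consist of the real vectors supported on $I'$ that are orthogonal to all $e^{i\omega_jt}$ and to $e^{\pm i(\omega_1+\delta)t}$. On $I'$, the vectors $\mathbf S_kf$, $g$ and $\mathbf S_kg$ are combinations of these $2M+3$ exponentials, so $\mathbf P$ annihilates them. The vector $b$ depends on $e$ only through $\langle g,e\rangle$ and the $\langle\mathbf S_kg,e\rangle$. Hence it is a function of $y=e-\mathbf Pe$, and Lemma 4.2 gives

$$d_{TV}\big((y,r(x)),(y,r(\mathbf Ux))\big)\lesssim\eta+\sqrt\theta .$$

The first and last $L$ entries of $x$ and $\mathbf Ux$ agree and are determined by $y$. Now (2.1) proves the assertion. ■

## 5. A Gram estimator of optimal order

The first row of $\mathbf G$ is itself a noisy exponential sum with the frequencies $\omega_j$. We fit it by least squares and then refine the result by means of (2.1). Using a coarse frequency estimate to unwrap the phase at a long lag is a familiar idea, see e.g. [15]. Here the phase at lag $m$ has to be extracted from $\mathbf G$, and for this we use $\rho_0\ne0$.

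Let $\mathcal C$ be the compact set of sums $g(l)=\sum_{j=-M}^Mc_je^{i\omega_jl}$ with frequencies as in $\mathcal F$ and complex coefficients satisfying $(2A^2)^{-1}\le|c_j|\le2A^2$. Put

$$\|w\|_L^2:=\frac1L\sum_{l=1}^L|w_l|^2,\qquad d(g,g'):=\max_j\big(L|\omega_j-\omega_j'|+|c_j-c_j'|\big).$$

Stability estimates of the following type are known, see [16]. We prove the version needed here.

**Lemma 5.1** *Let $L\ge4M+2$ and $g,g'\in\mathcal C$. If $R:=\|g-g'\|_L$ is sufficiently small, then $d(g,g')\lesssim R$.*

*Proof.* Fix $j$, and let $\omega_n'$ be a frequency of $g'$ nearest to $\omega_j$ modulo $2\pi$. The other $4M$ frequencies of $g$ and $g'$ have distance at least $q/2$ from $\omega_j$. Let $Q$ be the monic polynomial whose zeros are the corresponding $4M$ points of the unit circle. The associated difference operator maps $g-g'$ to

$$w_l=ae^{i\omega_jl}-a'e^{i\omega'_nl}\qquad(1\le l\le L':=L-4M),$$

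where $a=c_jQ(e^{i\omega_j})$ and $a'=c'_nQ(e^{i\omega'_n})$. Here $|a|\gtrsim1$, $2\le L'\asymp L$, and $\sum_l|w_l|^2\lesssim LR^2$.

For $1\le p\le L'/2$ and $l\le L'-p$ we have

$$|w_{l+p}-e^{i\omega_n'p}w_l|=|a|\,|e^{i\omega_jp}-e^{i\omega'_np}| .$$

Summing the squares over $l$ gives $|e^{i\omega_jp}-e^{i\omega_n'p}|\lesssim R$. The maximum of the left-hand side over $p$ is $\gtrsim\min\{1,L\operatorname{dist}(\omega_j-\omega_n',2\pi\mathbb Z)\}$. For small $R$, this distance is therefore $O(R/L)$.

This holds for every $j$, and both frequency sets are ordered and separated, so $n=j$. The bound on $w$ now gives $|a-a'|\lesssim R$, and hence $|c_j-c_j'|\lesssim R$. ■

Define $\Phi(a,b):=b\,\bar a^2/|a|^2$ for $a\ne0$, and $\Phi(0,b):=0$.

**Algorithm 5.2**

*Input:* $\mathbf G$, $N$, $M$, $q$, $A$, where $L\ge4M+2$.

1. Choose $\hat g\in\mathcal C$ minimizing $\sum_{l=1}^L|G_{0,l}-\hat g(l)|^2$. Denote its parameters by $\hat c_j$, $\hat\omega_j$.
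2. Let $(\lambda_{j,l})$ be the Moore–Penrose pseudoinverse of $(e^{i\hat\omega_jl})_{l=0,\,j=-M}^{L-1,\,M}$. Compute
$$D_{j,n}:=m\sum_{k,l=0}^{L-1}\lambda_{j,k}\lambda_{n,l}\,(G_{k+1,l+1}-G_{k,l}).$$
3. For $j=1,\dots,M$, with the principal argument and $\operatorname{Arg}0:=0$, put
$$Z_j:=1-\frac{|D_{0,j}|^2}{2|\hat c_0\hat c_j|}-\frac{\Phi(D_{0,j},D_{j,j})}{2|\hat c_j|},\qquad\tilde\omega_j:=\hat\omega_j+\frac1m\operatorname{Arg}\big(Z_je^{-im\hat\omega_j}\big).$$

*Output:* coarse estimates $\hat\omega_j$ and refined estimates $\tilde\omega_j$.

By compactness, the minimizer in step 1 can be chosen measurably. We make no claim about the cost of computing it.

**Theorem 5.3** *There is $c_0>0$ such that the following holds for large $N$ and $4M+2\le L\le N$, with $\varepsilon\le c_0$ in the bounded case.*

*(i) $\max_j|\hat\omega_j-\omega_j|\lesssim(u+\kappa)/N$.*

*(ii) If $u<\kappa\le c_0$, then $\max_j|\tilde\omega_j-\omega_j|\lesssim u/N$.*

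*In the Gaussian case this holds with any prescribed probability less than $1$, on which the constants then also depend.*

*Proof.* 1. For $w$ indexed by $1,\dots,L$ or by $0,\dots,L-1$, put

$$\|w\|_*:=\sum_{j=-M}^M\sum_{p=0}^\infty\frac1{p!}\Big|\frac1L\sum_lw_l\,(l/L)^pe^{-i\omega_jl}\Big| .$$

This is at most a constant times the root mean square of $w$. If the $w_l$ are centered and uncorrelated with variance $s^2$, then $\mathbb E\|w\|_*\lesssim s/\sqrt L$. For $L|\omega-\omega_j|\le1$, Taylor expansion gives

$$\Big|\frac1L\sum_lw_le^{-i\omega l}\Big|\le\|w\|_*,\qquad\Big|\frac1L\sum_lw_l(e^{-i\omega l}-e^{-i\omega_jl})\Big|\le L|\omega-\omega_j|\,\|w\|_*. \tag{5.1}$$

2. Let $E_j:=m^{-1}\sum_{t=0}^{m-1}e_te^{i\omega_jt}$. Expanding $x_tx_{t+l}$ and using (2.2), we get $G_{0,l}=g(l)+w_l$, where

$$g(l)=\sum_jc_je^{i\omega_jl},\qquad c_j=|\rho_j|^2+\rho_jE_j+\rho_{-j}E_{-j}+O(1/N),$$

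$$w_l=\frac1m\sum_{t=0}^{l-1}\big(f(t+m-l)e_{t+m}-f(t-l)e_t\big)+\frac1m\sum_{t=0}^{m-1}e_te_{t+l}.$$

In the bounded case the two parts of $w_l$ are $O(\varepsilon L/N)$ and $O(\varepsilon^2)$. In the Gaussian case the first part has second moment $O(\sigma^2L/N^2)$. The second parts, for $l=1,\dots,L$, are then centered and uncorrelated with variance $\sigma^4/m$.

Let $u_0:=\varepsilon$, respectively $u_0:=\sigma/\sqrt N$. Then $u_0\le u$, and $u_0$ is small. We obtain

$$\max_j|E_j|+\|w\|_L\lesssim u_0,\qquad\|w\|_*\lesssim\frac{(u+\kappa)L}N,\qquad\|(e_l)_{l=0}^{L-1}\|_*+\|(e_{m+l})_{l=0}^{L-1}\|_*\lesssim u. \tag{5.2}$$

In the Gaussian case, (5.2) holds with the prescribed probability by Markov's inequality. From now on we assume (5.2). In particular $g\in\mathcal C$.

3. By the minimality of $\hat g$,

$$\|\hat g-g\|_L^2\le2\Big|\frac1L\sum_{l=1}^Lw_l\,\overline{(\hat g-g)(l)}\Big| .$$

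Thus $\|\hat g-g\|_L\le2\|w\|_L$ is small. Lemma 5.1 gives $d:=d(\hat g,g)\lesssim\|\hat g-g\|_L$, and so $d\le1$. By (5.1), the right-hand side above is $O(d\,\|w\|_*)$. Consequently

$$d\lesssim(u+\kappa)L/N\le2u, \tag{5.3}$$

which proves (i).

4. Let $u<\kappa\le c_0$. Since $\kappa\le Nu^2$, we have $u>1/N$. Hence $|\hat c_j|=|\rho_j|^2+O(u)$.

The pseudoinverse has the form $\lambda_{j,l}=L^{-1}\sum_n\gamma_{j,n}e^{-i\hat\omega_nl}$ with $|\gamma_{j,n}|\lesssim1$. This follows from (2.2) for large $L$, and from compactness and the full rank of Vandermonde matrices for the finitely many other $L$. By (5.1)–(5.3),

$$\sum_l\lambda_{j,l}x_l=\rho_j+O(u),\qquad\sum_l\lambda_{j,l}x_{m+l}=\rho_je^{im\omega_j}+O(u).$$

Put $\alpha:=m\omega_j$. Then (2.1) yields $D_{0,j}=a+O(u)$ and $D_{j,j}=b+O(u)$, where

$$a:=\rho_0\rho_j(e^{i\alpha}-1),\qquad b:=\rho_j^2(e^{2i\alpha}-1).$$

Since $\rho_0$ is real,

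$$|a|^2=2\rho_0^2|\rho_j|^2(1-\cos\alpha),\qquad\Phi(a,b)=-2i|\rho_j|^2\sin\alpha .$$

Further $|b|\le2A^2|a|$, and $|\operatorname{sgn}a'-\operatorname{sgn}a|\le2|a'-a|/|a|$ for nonzero $a,a'$. Therefore

$$|\Phi(a',b')-\Phi(a,b)|\le|b'-b|+8A^2|a'-a|,$$

and this remains true if $a=0$ or $a'=0$. It follows that $Z_j=e^{im\omega_j}+O(u)$. For small $c_0$, part (i) gives $m|\hat\omega_j-\omega_j|\le1$. So the principal argument in step 3 of the algorithm equals $m(\omega_j-\hat\omega_j)+O(u)$, which proves (ii). ■

## 6. Optimal error and sensitivity of the second part

**Theorem 6.1** *There are $c_0,C_0>0$ such that the following holds for large $N$ and $4M+2\le L\le N$. Assume $\varepsilon\le c_0$ in the bounded case, and $\sigma\le1$ and $L\log(2L)\le c_0N$ in the Gaussian case. Then*

$$\Delta\asymp u/N\quad\text{if }\kappa\le c_0,\qquad\qquad\Delta\asymp\kappa/N\quad\text{if }\kappa\ge C_0 .$$

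*Proof.* 1. The upper bounds follow from Theorem 5.3. We use $\tilde\omega_j$ if $u<\kappa\le c_0$, and $\hat\omega_j$ otherwise. Note that $u\le1$.

2. In the bounded case, $\Delta\ge\delta/2$ whenever $f^*$ and $f^*_\delta$ admit data with the same Gram matrix. For $\delta=\varepsilon/(4N)$ they even admit the same data. For $\kappa\ge C_0\ge1/c_1$, apply Theorem 3.2 with $J=\lfloor c_1\kappa\rfloor$. Then $\delta_J\asymp\kappa/N$, and $\delta_J\le2\pi c_1\varepsilon^2\le q/4$ for small $c_0$.

3. In the Gaussian case, $\eta$ becomes uniformly small as $c_0$ decreases. Fix $c_0$ and $\theta$ so small that the distance in Theorem 4.3 is less than $1/3$. Then no two disjoint events for $\mathbf G$ can have probability at least $2/3$ under $f^*$ and under $f_\delta^*$, respectively. Hence $\Delta\ge\delta/2$ for every $\delta$ admitted in that theorem.

Take $\delta=\theta u/m$. For $\kappa\ge C_0\ge2\pi/\theta$, take instead $\delta=\delta_J$ with $J=\lfloor\theta\kappa/(2\pi)\rfloor$. Both values are at most $N^{-1/2}\le q/4$. ■

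Now we turn to the second part of APM. Its first part selects exponentials whose sample vectors span a space $S(\mathbf G)\subset\mathbb C^{2N+1}$. Whatever weights and thresholds are used afterwards, the reconstruction lies in $S(\mathbf G)$. Its mean square error at the sampling points is thus at least

$$\mathcal E:=\frac{\operatorname{dist}(f,S(\mathbf G))^2}{2N+1}.$$

We admit any measurable rule $\mathbf G\mapsto S(\mathbf G)$ with $\dim S(\mathbf G)\le K$.

**Theorem 6.2** *Let $N\to\infty$, where $1\le L\le N$, $K\ge1$ and the noise level in $(0,1]$ may depend on $N$.*

*(i) If $\kappa/K\to\infty$, then for every sequence of rules there are sums $f\in\mathcal F$, depending on $N$ and with all $\rho_j=1$, such that $\mathcal E\ge2-o(1)$. This holds for suitable errors in the bounded case, and with probability tending to $1$ in the Gaussian case.*

*(ii) If $K/(1+\kappa)\to\infty$, $L\ge4M+2$, and $\varepsilon\le c_0$ in the bounded case, then some choice of at most $K$ exponentials from $\mathbf G$ gives $\mathcal E\to0$ uniformly on $\mathcal F$. This holds uniformly over the errors in the bounded case, and in probability in the Gaussian case.*

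The number $2$ in (i) is the mean power of the whole component $2\cos(\omega_1t)$.

*Proof.* 1. Under the assumption of (i) we have $\kappa\to\infty$, and hence $L/N\to0$. In the Gaussian case even $L^3/N\to0$, so that $\eta\to0$. Let $J:=\lceil\sqrt{K\kappa}\,\rceil$. Then $K/J\to0$, $J/\kappa\to0$ and $\delta_J\to0$.

Write $f^*_{\delta_\nu}=h+v_\nu$ with $v_\nu(t):=2\cos((\omega_1+\delta_\nu)t)$ for $\nu=1,\dots,J$, and restrict all vectors to $t=0,\dots,m-1$. The $v_\nu$ are then orthogonal with $\|v_\nu\|^2=2m$. Let $\boldsymbol\Pi$ project orthogonally onto the span of $h$ and the restriction of $S(\mathbf G)$. The numbers $p_\nu(\mathbf G):=\|\boldsymbol\Pi v_\nu\|^2/(2m)\in[0,1]$ satisfy

$$\sum_{\nu=1}^Jp_\nu(\mathbf G)\le K+1,\qquad\operatorname{dist}(f^*_{\delta_\nu},S(\mathbf G))^2\ge2m\,(1-p_\nu(\mathbf G)).$$

In the bounded case, Theorem 3.2 provides one matrix $\mathbf G$ for all $\nu$. So $p_\nu(\mathbf G)\le(K+1)/J$ for some $\nu$.

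In the Gaussian case, apply Theorem 4.3(b) with $\theta=2\pi J/\kappa$. The laws of $\mathbf G$ under all $f^*_{\delta_\nu}$ are within $o(1)$ of its law under $f^*$. So for some $\nu$, the mean of $p_\nu(\mathbf G)$ under $f^*_{\delta_\nu}$ is at most $(K+1)/J+o(1)$. Markov's inequality and $m/(2N+1)\to1$ give (i).

2. For (ii), let $n:=2N+1$, and let $R$ be the largest integer with $(2M+1)(2R+1)\le K$. Choose the frequencies $\hat\omega_j+2\pi\nu/n$ with $|j|\le M$ and $|\nu|\le R$. By Theorem 5.3(i), eventually $|\hat\omega_j-\omega_j|\le\pi R/n$ for all $j$. In the Gaussian case this has probability tending to $1$.

Expand $e^{i\omega_jt}$ in the orthogonal basis $e^{i(\hat\omega_j+2\pi\nu/n)t}$ $(|\nu|\le N)$. By the geometric sum formula, the coefficients with $|\nu|>R$ are $O(1/|\nu|)$. Hence $\mathcal E\lesssim1/R\to0$. ■

**Example 6.3** Algorithms 4.7 and 4.8 of [1] use at most $K=2L+1$ exponentials. Theorem 6.2(i) applies to them if $L^2=o(\varepsilon^2N)$ in the bounded case, or if $L^5=o(\sigma^4N)$ in the Gaussian case. This includes every fixed $L$ at every fixed noise level. For a method that passes exactly $2M+1$ frequencies to the second part, it applies already if $L=o(\varepsilon^2N)$, respectively $L^3=o(\sigma^4N)$. □

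**Example 6.4** Consider Gaussian noise with $\sigma=1$, and let $L=\lfloor aN^{1/3}\rfloor$ with a constant $a$. By Theorem 6.1, $\Delta\asymp N^{-1}$ if $a$ is small, and $\Delta\asymp N^{-7/6}$ if $a$ is large. A constant factor in the number of columns thus changes the exponent of the optimal error. For fixed $L\ge4M+2$ we get only $\Delta\asymp N^{-1/2}$. □

Increasing $N$ can therefore regularize APM uniformly on $\mathcal F$ only if $L$ grows with it. With a bounded number of candidates, the matrix needs at least of the order of $\varepsilon^2N$ columns for bounded noise and $(\sigma^4N)^{1/3}$ columns for Gaussian noise. No better use of the singular values and right singular vectors can remove this requirement. A method with fewer columns has to keep more candidates or return to the samples to correct the frequencies.
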